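# SIMULTANEOUS DESCENT OF ALL REGRETS IN MONOTONE AND P₀ VARIATIONAL INEQUALITIES, WITH APPLICATION TO TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

The gap function of a variational inequality on a product of compact convex sets adds up the regrets of individual users. We show that if the cost mapping is continuous and monotone, or merely a Cartesian $P_0$-function, then every feasible point is joined to an equilibrium by a connected family of states along which no user's regret ever increases. The family is a path for strictly monotone mappings, but a path need not exist in general. The $P_0$ property is necessary if the conclusion is to survive constant shifts of the costs and restriction to smaller products. We also obtain a sharp bound on the length of the path in the strongly monotone case, and a bound of optimal order for approximate paths in the monotone case.

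*Key words:* Variational Inequality, Gap Function, Regret, $P_0$-Function, Traffic Equilibrium.

## 1. Introduction

Many methods for monotone variational inequalities rest on the decrease of a merit function (Marcotte [14], Marcotte and Dussault [15], Fukushima [7], among others). In [14] this is the gap function. It is not quasiconvex, yet it can be decreased from every point that is not a solution. In a traffic network it equals the total time that travellers lose by not using shortest routes. A decrease of this total may conceal an increase for some origin-destination pairs, and even for travellers who had nothing to regret at the outset.

We ask whether an equilibrium can be reached gradually in such a way that *nobody's* regret ever increases. We have not found this question in the literature. Our main result (Proposition 3) answers it affirmatively for all continuous Cartesian $P_0$-functions on products of compact convex sets, and hence for all continuous monotone mappings on such sets. Users are released from their initial choices at suitably chosen, generally unequal, rates, and a released user makes an optimal choice from then on.

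Section 2 makes the question precise, and Section 3 describes the obstructions. In Section 4 we construct the descent and bound its length under monotonicity assumptions. Section 5 deals with traffic networks.

## 2. Problem formulation. Basic definitions. Earlier results

Let $\Phi=\Phi_1\times\dots\times\Phi_K$, where each $\Phi_k$ is a nonempty, convex and compact subset of a Euclidean space. We call $k$ a commodity. Let $F=(F_1,\dots,F_K)$ be continuous on $\Phi$. The problem VIP$(F,\Phi)$ asks for $x\in\Phi$ such that

$$(x-y)^TF(x)\le 0\quad\text{for all } y\in\Phi. \tag{1}$$

For a continuous mapping on any nonempty compact convex set, such a problem has a solution [8]. Its solution set is convex if the mapping is monotone [6].

**Definition 1.** Put $\Delta_k(x,x')=(x_k-x'_k)^T(F_k(x)-F_k(x'))$. The mapping $F$ is:

1. Monotone if $\sum_k\Delta_k(x,x')\ge0$ for all $x,x'$; strictly monotone if the sum is positive for $x\ne x'$; strongly monotone with modulus $\eta>0$ if the sum is at least $\eta\|x-x'\|^2$.
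2. A (Cartesian) $P_0$-function if, whenever $x\neq x'$, some $k$ satisfies $x_k\ne x'_k$ and $\Delta_k(x,x')\ge0$.
3. A (Cartesian) $P$-function if, whenever $x\ne x'$, some $k$ satisfies $\Delta_k(x,x')>0$.

See Moré and Rheinboldt [16] and Facchinei and Pang [6]. Monotone mappings are $P_0$-functions, and strictly monotone ones are $P$-functions. The $P_0$ class also contains priority models, in which $F_k$ depends only on $x_1,\dots,x_k$ and is monotone in $x_k$.

The gap function (Hearn [9]) splits as $g=\sum_kg_k$, where

$$g_k(x)=x_k^TF_k(x)-\gamma_k(x),\qquad \gamma_k(x)=\min_{y\in\Phi_k}y^TF_k(x).$$

Each $g_k$ is nonnegative, and the zeros of $g$ are the solutions of (1). We next split each commodity into classes of users.

**Definition 2.** A STARTING CONFIGURATION consists of disjoint finite sets $J_1,\dots,J_K$ of classes and, for $j\in J_k$, a point $u^j\in\Phi_k$ and a share $m^0_j>0$, with $\sum_{j\in J_k}m_j^0=1$. The starting point $x^0$ and the REGRET of class $j\in J_k$ are

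$$x^0_k=\sum_{j\in J_k}m^0_ju^j,\qquad r_j(x)=(u^j)^TF_k(x)-\gamma_k(x)\ge0 .$$

Every $x^0\in\Phi$ arises in this way, with one class per commodity. In a network, a class consists of the travellers who initially use a given route.

Suppose that a share $m_j\in[0,m_j^0]$ stays at $u^j$ and that the other users are released. The attainable points form the set $\Phi(m)\subset\Phi$ with factors

$$\Phi_k(m)=\sum_{j\in J_k}m_ju^j+\Big(1-\sum_{j\in J_k}m_j\Big)\Phi_k .$$

The set $W=\{(m,x): 0\le m\le m^0,\ x\in\Phi(m)\}$ is convex and compact. For $(m,z)\in W$ and $x\in\Phi$ we have

$$z_k^TF_k(x)-\gamma_k(x)\ \ge\ \sum_{j\in J_k}m_jr_j(x). \tag{2}$$

Equality holds exactly when the released users of commodity $k$, if there are any, minimize the cost $F_k(x)$. We call $(m,x)\in W$ a STATE if

$$g_k(x)=\sum_{j\in J_k}m_jr_j(x)\quad\text{for all }k, \tag{3}$$

that is, if released users have no regret. Note that $\Phi(m^0)=\{x^0\}$ and that $(m^0,x^0)$ is a state.

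**Definition 3.** A COMMON DESCENT consists of continuous, nonnegative, nonincreasing functions $m_j,h_j$ on $[0,1]$, one pair for each class, and a compact set $Z\subset[0,1]\times\Phi$ whose sections $Z_t$ are nonempty and connected, such that:

1. $m(0)=m^0$, and $m_j(1)h_j(1)=0$ for all $j$.
2. For every $x\in Z_t$, the pair $(m(t),x)$ is a state, and $r_j(x)=h_j(t)$ whenever $m_j(t)>0$.

It is a PATH if each $Z_t$ is a single point $x(t)$. The function $x(\cdot)$ then has a compact graph and is continuous.

A user of class $j$ thus has regret $h_j(t)$ until released, and zero regret afterwards. On $Z_t$ we have $g_k=\sum_{j\in J_k}m_j(t)h_j(t)$. Hence every $g_k$ is nonincreasing in $t$, and $Z_1$ consists of solutions. The set $Z$ is connected, because it is compact and has nonempty connected sections.

The descent results known to us for the gap function concern the total $g$. For monotone $F$ of class $C^1$, Marcotte [14] finds a direction with $g'(x;d)\le-g(x)$, and $g$ decays at least like $e^{-t}$ along best response trajectories (Hofbauer and Sandholm [10]; see Hough [11, Lemma 2] for general convex sets). Cabannes et al. [1] show that the average regret in a network decreases as the share of informed drivers grows. Their model is the closest to ours. The sets $\Phi(m)$ are also a multiparameter version of the contracted domains of Doikov and Nesterov [5].

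Componentwise decrease is known for complementarity problems, where interior trajectories from a strictly feasible point reduce all products $x_iF_i(x)$ in proportion (Kojima et al. [12]). The blocks there are one-dimensional, and the two factors are not controlled separately. The satisficing paths of Yongacoglu et al. [17] obey a different rule: satisfied players do not move, while regrets may increase.

## 3. Properties of the regrets

Equal rates of release do not work. Let commodity 1 have demand 2 and choose between a link $a$ of cost 3 and a link $b$ whose cost equals its flow $v_b$. Let commodity 2 have demand 1 and choose between $b$ and a link $e$ of cost $\frac12$. Initially commodity 1 uses $a$ and commodity 2 uses $b$. As long as $\frac12<v_b<3$, a state has

$$v_b=2(1-m_1)+m_2,$$

and unreleased travellers lose $3-v_b$ and $v_b-\frac12$ respectively.

The direction of [14] corresponds to $m_1=m_2=1-t$. It gives $g_2=(1-t)(\frac12+t)$, which increases at first. A common descent must keep $v_b=1$, and so must release commodity 2 exactly twice as fast as commodity 1 until $m_2=0$.

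An argument in [14] suggests why suitable rates should exist. Let $F$ be monotone and $C^1$, and let $y$ be the unique minimizer of $y^TF(x)$ on $\Phi$. In the direction $d_k=\theta_k(y_k-x_k)$,

$$g_k'(x;d)=-\theta_kg_k(x)-(C\theta)_k,\qquad C_{kl}=(y_k-x_k)^T\frac{\partial F_k}{\partial x_l}(x)\,(y_l-x_l).$$

The matrix $C$ is positive semidefinite, so the theorem of the alternative invoked in [14, footnote 2] gives a nonzero $\theta\ge0$ with $C\theta\ge0$. This is only a first-order statement at a point of differentiability. Our proofs rely instead on the following inequality, which is akin to the monotonicity of equilibrium costs with respect to demands (see [2]).

**Proposition 1.** *Any two states $(m,x)$ and $(m',x')$ satisfy*

$$\Delta_k(x,x')\le\sum_{j\in J_k}(m_j-m'_j)\big(r_j(x)-r_j(x')\big)\quad\text{for all }k. \tag{4}$$

*If $F$ is a $P$-function, every common descent is a path. If $F(x)=A^Tc(Ax)$ for a matrix $A$ and a strictly monotone mapping $c$, then $Ax$ takes a single value $v(t)$ on $Z_t$, and $v$ is continuous.*

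**Proof.** Subtracting (2), written for $(m',x')$, from (3) gives

$$(x_k-x'_k)^TF_k(x)\le\sum_{j\in J_k}(m_j-m'_j)r_j(x).$$

Exchange the two states and add to obtain (4). For $x,x'\in Z_t$ it follows that $\Delta_k(x,x')\le0$ for all $k$. This forces $x=x'$ in the first case and $Ax=Ax'$ in the second. The graph of $v$ is compact, so $v$ is continuous. $\square$

Monotonicity alone does not guarantee a path. On $\Phi=[-2,2]\times[0,1]$ let

$$F_1(x)=x_2^6\big(x_1-\sin(1/x_2)\big),\qquad F_2(x)=100\,x_2, \tag{5}$$

with $F_1=0$ when $x_2=0$. This mapping is $C^2$. It is monotone because $\partial F_1/\partial x_1=x_2^6$, $|\partial F_1/\partial x_2|\le19x_2^3$ and $19^2\le4\cdot100$. At $x^0=(\sin1,1)$ we have $g_1=0$. A path along which $g_1$ does not increase must therefore satisfy $x_1=\sin(1/x_2)$ as long as $x_2>0$. It cannot reach the line $x_2=0$, which contains all solutions. This is why Definition 3 allows sections with more than one point.

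Outside the $P_0$ class, even the total gap can be trapped. The next result may be compared with the characterization of row sufficient matrices by Cottle et al. [3].

**Proposition 2.** *Let $F$ be continuous, but not a $P_0$-function, on a product $\Omega$ of convex sets. Then there exist a constant vector $q$, a product $\Phi\subset\Omega$ of segments and points, and $x^0\in\Phi$ with the following property. For VIP$(F+q,\Phi)$, no connected subset of $\{g\le g(x^0)\}$ contains both $x^0$ and a solution.*

**Proof.** Take $y\ne z$ with $\Delta_k(y,z)<0$ for all $k$ in $I=\{k:y_k\neq z_k\}$. For $\lambda\in[0,1]^I$ define $x(\lambda)$ by $x_k(\lambda)=z_k+\lambda_k(y_k-z_k)$ for $k\in I$, and $x_k(\lambda)=z_k$ otherwise. Put

$$p_k(\lambda)=(y_k-z_k)^TF_k(x(\lambda)),$$

so that $p_k(\mathbf 1)<p_k(0)$ for $k\in I$. Consider

$$R=\{\lambda\neq0:\ p_k(\lambda)\le p_k(\mathbf 1)\text{ whenever }\lambda_k>0\}.$$

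This set contains $\mathbf 1$. It is compact, since $R\cup\{0\}$ is closed and $R$ misses a neighborhood of $0$. Let $\lambda^*$ minimize $\sum_k\lambda_k$ on $R$, with minimal value $\sigma>0$, and let $B=\{\lambda:0\le\lambda\le\lambda^*\}$.

A point $\lambda\in B$ other than $0$ and $\lambda^*$ lies outside $R$. Hence some $k$ has $\lambda_k>0$ and $p_k(\lambda)>p_k(\mathbf 1)\ge p_k(\lambda^*)$. The function

$$\varphi(\lambda)=\max_{k\in I}\lambda_k\big(p_k(\lambda)-p_k(\lambda^*)\big)$$

is thus positive on $B\setminus\{0,\lambda^*\}$. Let $\kappa>0$ be its minimum on the slice of $B$ where $\sum_k\lambda_k=\sigma/2$.

Set $\Phi=x(B)$ and $x^0=x(\lambda^*)$. Choose $\beta\in(0,\kappa/\sigma)$, and choose $q$ with $(y_k-z_k)^Tq_k=\beta-p_k(\lambda^*)$ for $k\in I$. For the shifted problem, comparison with $z_k$ gives

$$g_k(x(\lambda))\ge\lambda_k\big(p_k(\lambda)-p_k(\lambda^*)+\beta\big).$$

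Thus $g(x(\lambda))\ge\varphi(\lambda)$, while $g(x^0)=\beta\sigma\in(0,\kappa)$. So the only solution is $x(0)$. It is separated from $x^0$ by the image of the slice, on which $g\ge\kappa$. $\square$

## 4. A descent algorithm for all regrets

At each iteration of the algorithm, a user leaves his initial choice only if the saving reaches a threshold $\psi_j$. The threshold never exceeds the present regret of the class, and it is lowest for the first users to leave.

**Algorithm A.** Let $N\ge1$ and start from $(m^0,x^0)$. For $i=0,\dots,N-1$:

1. $s\leftarrow1-1/(N-i)$.
2. $\psi_j(\mu)\leftarrow r_j(x^i)\min\{1,\ 2s-\mu/m^i_j\}$ if $m_j^i>0$, and $\psi_j(\mu)\leftarrow0$ otherwise.
3. Let $(m^{i+1},x^{i+1})$ solve the VIP on $W^i=\{(m,x)\in W:m\le m^i\}$ for the mapping $(m,x)\mapsto(-\psi(m),F(x))$, where $\psi(m)=(\psi_j(m_j))_j$.

Step 3 is solvable because $W^i$ is nonempty, convex and compact. It is a monotone problem if $F$ is monotone. The algorithm is meant to schedule a transition: we do not claim that step 3 is easier than (1).

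**Lemma 1.** *For any continuous $F$, the iterates are states and satisfy*

$$r_j(x^{i+1})\le r_j(x^i)\quad\text{if }m_j^{i+1}>0, \tag{6}$$

$$m_j^ir_j(x^i)\le(1-i/N)^2\,m_j^0r_j(x^0), \tag{7}$$

$$\Delta_k(x^i,x^{i+1})\le g_k(x^0)/N^2. \tag{8}$$

*In particular, $x^N$ solves (1).*

**Proof.** We argue by induction. Write $(m,x)$ and $(m',x')$ for iterates $i$ and $i+1$. By step 3, $(m',x')$ minimizes $z^TF(x')-\mu^T\psi(m')$ over $(\mu,z)\in W^i$. By (2) and its equality case, the minimum over $z$ for fixed $\mu$ is

$$\sum_k\gamma_k(x')+\sum_j\mu_j\big(r_j(x')-\psi_j(m'_j)\big).$$

For $\mu=m'$ this minimum is attained at $z=x'$, so $(m',x')$ is a state. Minimization over $\mu_j\in[0,m_j]$ then gives

$$m_j'>0\ \Rightarrow\ r_j(x')\le\psi_j(m'_j),\qquad m'_j<m_j\ \Rightarrow\ r_j(x')\ge\psi_j(m'_j).$$

Classes with $m_j=0$ contribute nothing. For the others put $\rho=m'_j/m_j$. The first implication yields (6), and also

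$$m'_jr_j(x')\le\rho(2s-\rho)\,m_jr_j(x)\le s^2m_jr_j(x).$$

Since $s=(N-i-1)/(N-i)$, this proves (7) for $i+1$. The second implication yields

$$(m_j-m'_j)\big(r_j(x)-r_j(x')\big)\le(1-\rho)\max\{0,1-2s+\rho\}\,m_jr_j(x)\le(1-s)^2m_jr_j(x),$$

because $1-\rho$ and $1-2s+\rho$ have sum $2(1-s)$. Sum over $J_k$ and apply (4), (7) and $(1-s)(1-i/N)=1/N$ to obtain (8). $\square$

**Lemma 2.** *Let continuous mappings $F^\nu$ converge uniformly to $F$. For each $\nu$, apply Algorithm A to $F^\nu$ with $N=N_\nu$, from a fixed starting configuration. Suppose that the largest diameter of the sets $F([x^i,x^{i+1}])$ tends to zero as $\nu\to\infty$. Then $F$ admits a common descent from this configuration. Its set $Z$ is the Hausdorff limit, along a subsequence, of the graphs of suitable parametrizations of the polygonal lines $x^0,x^1,\dots,x^{N}$.*

**Proof.** Let $r^\nu_j$ denote the regrets for $F^\nu$, and put $h_j^i=\min_{l\le i}r_j^\nu(x^l)$. Both $m^i$ and $h^i$ are nonincreasing in $i$. By (6),

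$$h_j^i=r^\nu_j(x^i)\quad\text{whenever }m_j^i>0. \tag{9}$$

Divide $[0,1]$ into $N$ consecutive intervals with lengths proportional to

$$\|m^i-m^{i+1}\|_1+\|h^i-h^{i+1}\|_1+1/N .$$

These numbers have sum at most $\|m^0\|_1+\|h^0\|_1+1$, which is bounded in $\nu$. Linear interpolation gives functions $\tilde m^\nu,\tilde h^\nu,\tilde x^\nu$ on $[0,1]$, and the first two are Lipschitz uniformly in $\nu$. Pass to a subsequence along which $\tilde m^\nu\to m$ and $\tilde h^\nu\to h$ uniformly, and the graphs of $\tilde x^\nu$ converge to a compact set $Z$ in the Hausdorff metric. The limits $m$ and $h$ are continuous, nonnegative and nonincreasing. Condition 1 of Definition 3 follows from (7) and (9).

Each section $Z_t$ is nonempty by compactness. Suppose that it is covered by two disjoint open sets $U$ and $V$, both of which meet it. There is a closed interval $T$, a neighborhood of $t$ in $[0,1]$, over which all sections of $Z$ lie in $U\cup V$. For large $\nu$, the connected set $\tilde x^\nu(T)$ then lies in $U\cup V$ and meets both $U$ and $V$. This is impossible, so $Z_t$ is connected.

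To verify condition 2, let $x\in Z_t$ and choose $t_\nu\to t$ with $\tilde x^\nu(t_\nu)\to x$. Since $W$ is convex and closed, $(m(t),x)\in W$. Let $t_\nu$ belong to the interval between iterates $i=i(\nu)$ and $i+1$. By hypothesis, $F^\nu(x^i)$ and $F^\nu(x^{i+1})$ both tend to $F(x)$. Both iterates are states for $F^\nu$, so the affine function

$$(\mu,z)\mapsto z_k^TF_k(x)-\gamma_k(x)-\sum_{j\in J_k}\mu_jr_j(x)$$

tends to zero at both of them, and hence at the interpolated point. Therefore it vanishes at $(m(t),x)$, which is a state.

Finally, suppose that $m_j(t)>0$. Then $m_j^i>0$ for large $\nu$, and (9) gives $h^i_j\to r_j(x)$. Also $h_j^{i+1}=\min\{h_j^i,r^\nu_j(x^{i+1})\}\to r_j(x)$. Hence $h_j(t)=r_j(x)$. $\square$

We can now prove the main result.

**Proposition 3.** *If $F$ is a continuous $P_0$-function on $\Phi$, in particular if it is continuous and monotone, then a common descent exists from every starting configuration. If $F$ is a $P$-function, the descent is a path.*

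**Proof.** We use the standard regularization $F^\nu(x)=F(x)+(x-x^0)/\nu$. It is a $P$-function and agrees with $F$ at $x^0$. By compactness there is $\kappa_\nu>0$ such that, for this mapping,

$$\|x-x'\|\ge1/\nu\ \Rightarrow\ \max_k\Delta_k(x,x')\ge\kappa_\nu .$$

Choose $N_\nu$ with $g(x^0)/N_\nu^2<\kappa_\nu$. By (8), consecutive iterates are less than $1/\nu$ apart. Since $F$ is uniformly continuous, Lemma 2 applies. The last assertion is part of Proposition 1. $\square$

It follows that protecting every user requires no stronger hypothesis on the mapping than protecting the total.

**Corollary.** *Let $F$ be continuous on a product $\Omega$ of convex sets. Consider all problems VIP$(F+q,\Phi)$, where $q$ is constant and $\Phi\subset\Omega$ is a product of nonempty compact convex sets. The following are equivalent:*

1. *$F$ is a $P_0$-function on $\Omega$.*
2. *Each problem has a common descent from every starting configuration.*
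3. *In each problem, every $x^0\in\Phi$ is joined to a solution by a connected subset of $\{g\le g(x^0)\}$.*

**Proof.** Proposition 3 shows that 1 implies 2. Projecting $Z$ onto $\Phi$ shows that 2 implies 3. Proposition 2 shows that 3 implies 1. $\square$

The behavior of example (5) cannot occur with linear data.

**Proposition 4.** *If $F$ is an affine $P_0$-function and each $\Phi_k$ is a polytope, then every starting configuration admits a common descent path with finitely many linear pieces.*

**Proof.** Take a common descent $(m(\cdot),h(\cdot),Z)$. Let $S$ be the set of triples $(m,h,x)$ such that $(m,x)$ is a state, $0\le h\le h(0)$, and $h_j=r_j(x)$ whenever $m_j>0$.

The set $S$ is a finite union of polytopes. Indeed, fix a nonempty set $V_k$ of vertices of each $\Phi_k$, and a set $I$ of classes. Besides the bounds on $m$ and $h$, require that:

- every $w\in V_k$ minimizes $w^TF_k(x)$ among the vertices of $\Phi_k$;
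- $x_k=\sum_{j\in J_k}m_ju^j+\sum_{w\in V_k}\lambda_ww$ for some $\lambda\ge0$, the coefficients having sum one;
- $m_j=0$ for $j\in I$, and $h_j=(u^j-w)^TF_k(x)$ for $j\in J_k\setminus I$ and $w\in V_k$.

These conditions are linear and define a polytope $P\subset S$. The finitely many polytopes so obtained cover $S$. Accordingly, $Z$ is covered by the compact sets $Z^P=\{(t,x)\in Z:(m(t),h(t),x)\in P\}$.

Call $(t,x)\in Z$ *reachable* if a polygonal line in $S$, with $m$ and $h$ nonincreasing along it, leads from $(m^0,h(0),x^0)$ to $(m(t),h(t),x)$. By convexity of $P$, if $(t,x)\in Z^P$ is reachable, then so is every $(t',x')\in Z^P$ with $t'\ge t$.

Let $t^*$ be the supremum of the times of reachable points. Some $Z^P$ contains reachable points with times tending to $t^*$. By compactness it contains a point with time $t^*$, and this point is reachable. In the section at $t^*$, each $Z^P$ is either entirely reachable or entirely unreachable. The reachable and unreachable parts of this section are therefore both closed. Since the section is connected, all of it is reachable.

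If $t^*<1$, some $Z^P$ contains points with times decreasing strictly to $t^*$, and hence a point with time $t^*$. Those points are then reachable, a contradiction. So $t^*=1$, and a polygonal line reaching time 1 is the required path. $\square$

**Remark.** In a zero-sum matrix or polymatrix game, $F$ is linear and monotone on the product of the strategy simplices, and $g_k$ is the amount that player $k$ can gain by deviating. Every mixed profile is therefore joined to a Nash equilibrium by a polygonal line along which this amount is nonincreasing for each player.

We now bound the distance travelled.

**Proposition 5.** *Let $F(x)=A^Tc(Ax)$, where $c$ is continuous and strongly monotone with modulus $\eta$ on $A\Phi$. (The matrix $A$ may be the identity.) Put $\ell=\sqrt{g(x^0)/\eta}$. Then each iteration of Algorithm A changes $Ax$ by at most $\ell/N$, and there is a common descent whose curve $v(t)=Ax$ has length at most $\ell$. This bound is attained.*

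**Proof.** Summing (8) over $k$ gives $\eta\|Ax^{i+1}-Ax^i\|^2\le g(x^0)/N^2$. By uniform continuity of $c$, Lemma 2 applies with $F^\nu=F$ and $N_\nu=\nu$. Along the subsequence of that lemma, every cluster point of $\tilde x^\nu(t)$ lies in $Z_t$. Proposition 1 then gives $A\tilde x^\nu(t)\to v(t)$ for each $t$. The curves $A\tilde x^\nu$ have length at most $\ell$, and length is lower semicontinuous under pointwise convergence.

For $F(x)=\eta x$ on $[0,1]$, with $A=1$ and $x^0=1$, the distance to the solution is $1=\ell$. $\square$

For merely monotone mappings, a path of finite length is recovered by allowing a tolerance. Call a continuous path $x:[0,1]\to\Phi$ an *$\varepsilon$-descent* if $g(x(1))\le\varepsilon$ and

$$g_k(x(t'))\le g_k(x(t))+\varepsilon\quad\text{for all }k\text{ and all }t<t'.$$

Let $D$ be the diameter of $\Phi$.

**Proposition 6.**

1. *If $F$ is continuous and monotone, then for every $x^0\in\Phi$ and $\varepsilon>0$ there is an $\varepsilon$-descent from $x^0$ of length at most $D\sqrt{2g(x^0)/\varepsilon}$.*
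2. *For every $\varepsilon\in(0,1/80]$ there are a smooth monotone mapping on $[-2,2]\times[0,1]$, with $K=2$, and a point $x^0$ with $g(x^0)=2$, such that every $\varepsilon$-descent from $x^0$ has length at least $1/(18\sqrt\varepsilon)$.*

**Proof.** 1. We may assume $D>0$. Add $\eta(x-x^0)$ to $F$, with $\eta=\varepsilon/(2D^2)$. This leaves $g(x^0)$ unchanged, and changes $g$ and each $g_k$ by at most $\eta D^2=\varepsilon/2$ everywhere. The path given by Proposition 5 for the new mapping is therefore an $\varepsilon$-descent for $F$, and has the stated length.

2. Let $n=\lfloor(8\pi^2\varepsilon)^{-1/2}\rfloor\ge1$, $\alpha=(2\pi n)^{-2}\ge2\varepsilon$ and $w(\xi)=\sin(2\pi n\xi)$. Set

$$F_1(x)=\alpha\big(x_1-w(x_2)\big),\qquad F_2(x)=1+x_2,\qquad x^0=(0,1).$$

The mapping is monotone because $\alpha (w')^2\le1<4$. We have

$$g_1(x)\ge\alpha|x_1-w(x_2)|,\qquad g_1(x^0)=0,\qquad g_2(x)=x_2(1+x_2).$$

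An $\varepsilon$-descent thus satisfies $|x_1-w(x_2)|\le\frac12$ throughout, and ends with $x_2\le\varepsilon<1/(4n)$. It meets the $2n$ levels $x_2=(2i+1)/(4n)$, $i=2n-1,\dots,0$, in turn, and $w=(-1)^i$ on these levels. Its length is therefore at least $2n-1\ge n\ge1/(18\sqrt\varepsilon)$. $\square$

**Remark.** For monotone $F$ of class $C^1$, a best response trajectory has speed at most $D$. By [11, Lemma 2], it brings the total gap down to $\varepsilon<g(x^0)$ within length $D\ln(g(x^0)/\varepsilon)$. Protecting each commodity raises the worst-case dependence on $\varepsilon$ from at most logarithmic to exactly $\varepsilon^{-1/2}$.

## 5. Application to traffic assignment

Let $\Phi_k$ be the simplex of flows on the loopless routes of origin-destination pair $k$, with fixed demand $d_k>0$. Let $A$ be the link-route incidence matrix and $c$ the vector of link costs, possibly asymmetric, so that $F(x)=A^Tc(Ax)$.

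Given a flow $x^0$, take one class for each used route $j$. The point $u^j$ puts the whole demand $d_k$ on that route, and $m_j^0$ is the fraction of the demand that uses it initially. Then $r_j/d_k$ is the *excess cost* of the route over a shortest route.

For tolerances $\varepsilon_k\ge0$, let $E$ be the set of flows in which every used route of pair $k$ has excess cost at most $\varepsilon_k$. These are the boundedly rational user equilibria of Mahmassani and Chang [13]. The set $E$ is in general not convex, and the connectedness results known to us assume affine costs (see Di [4]).

**Proposition 7.** *Let $c$ be continuous and monotone. From every feasible flow there is a common descent to a user equilibrium, along which no traveller's excess cost increases. Moreover:*

1. *If $c$ is strictly monotone, the link flows follow a continuous path. If $c$ is strongly monotone with modulus $\eta$, this path can be chosen of length at most $\sqrt{g(x^0)/\eta}$.*
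2. *If $c$ is affine, the descent can be chosen so that the route flows follow a polygonal line.*
3. *If $c=\nabla f$, then $f(Ax)$ is nonincreasing along every common descent.*
4. *The set $E$ is connected. If $c$ is strictly monotone, the corresponding set $AE$ of link flows is path-connected.*

**Proof.** Since $F$ is monotone, existence and assertions 1 and 2 follow from Propositions 1, 3, 4 and 5.

For assertion 3, let $(m,x)$ be a state. By (2) and (3), $(z-x)^TF(x)\ge0$ for all $z\in\Phi(m)$. Thus $x$ minimizes the convex function $f(A\,\cdot)$ on $\Phi(m)$. This set grows as $m$ decreases.

For assertion 4, take a common descent from $x^0\in E$, and let $x\in Z_t$. A route used in $x$ is either a shortest route or a route $j$ with $m_j(t)>0$. In the second case its excess cost is $h_j(t)/d_k\le h_j(0)/d_k\le\varepsilon_k$. The projection of $Z$ is therefore a connected subset of $E$. It joins $x^0$ to the set of equilibria, which is convex and contained in $E$. Hence $E$ is connected. Under strict monotonicity, the same argument with the curve $v(t)$ shows that $AE$ is path-connected. $\square$

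The guarantee concerns excess costs. Travel times themselves may rise, as they do on link $b$ in the last stage of the first example of Section 3. A released traveller may also have to change routes again in order to remain on a shortest one.

Algorithm A retains the network structure. The proof of Lemma 1 shows that minimizing a linearized cost over $W^i$ takes one round of shortest path computations and one comparison per class. When $c$ is the gradient of a convex function, step 3 is a convex program.

Marcotte [14] ends by observing that, in the gradient case, his directions decrease both $f$ and the total gap. Proposition 7 shows that a single transition can keep $f$, the total gap, the gap of every commodity and the regret of every traveller nonincreasing together.
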